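# Two-Sided Equivalence Search: Which Bayesian Networks Can Be Learned With a Polynomial Number of Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Two-Sided Equivalence Search (TSES), an algorithm that recovers the equivalence class of a DAG $\mathcal G$ on $n$ nodes from a large sample of a distribution that is perfect with respect to $\mathcal G$. TSES uses $O(n^{k+3})$ score evaluations, where $k$ bounds a new measure called *reversible diamond width*. We show that this is optimal for every fixed $k\ge1$. The measure is at most the v-width of Chickering and Meek, at most the size of the largest undirected clique of the equivalence class, and less than half the size of the largest clique. It can be zero when all three of these are linear in $n$. We also classify all hereditary, equivalence-invariant properties. If such a property excludes some member of one explicit sequence of DAGs, then polynomially many evaluations suffice for the DAGs that have the property. If it excludes none, then every algorithm needs $\Omega(2^n/\sqrt n)$ evaluations.

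## 1 INTRODUCTION

A score-based learner of Bayesian networks consults its data by asking for the score of a node given a candidate set of parents. Chickering and Meek (2015) showed that, for a perfect generative distribution and a large sample, $n^{O(k)}$ such evaluations identify the generative equivalence class when its *v-width* is at most $k$. The v-width is the size of the largest clique among the common children of two non-adjacent nodes. More recently, Franquesa Monés, Zhang and Uhler (2026) obtained a bound of $n^{O(s)}$ independence tests, where $s$ is the size of the largest undirected clique of the equivalence class. Neither measure bounds the other.

In this paper, we show that a large clique of common children is an obstacle only when it is matched by a second large clique. Consider a DAG in which only one pair of nodes, $x$ and $y$, is non-adjacent. To separate this pair we must leave their common children $K$ out of the conditioning set and put all the remaining nodes $A$ into it. We can find that set by guessing $K$ or by guessing $A$, so the cost depends on $\min(|A|,|K|)$. We call such a DAG a *diamond*, and we call this minimum its *width*.

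Our main result is that, in an arbitrary DAG, wide induced diamonds are the only obstacle. Moreover, only those diamonds matter in which every edge inside $K$ is reversible. If all of these have width at most $k$, then $O(n^{k+3})$ score evaluations suffice. This has three consequences.

- Every class of bounded v-width or bounded $s$ is covered, as are classes in which both are unbounded.
- For DAGs with largest clique size $\omega$, the worst-case exponent falls from $\omega+O(1)$ to $\omega/2+O(1)$.
- Combined with our lower bounds, the result determines exactly which hereditary, equivalence-invariant properties permit polynomially many evaluations.

The lower bounds on score evaluations hold even for algorithms that see exact numerical scores. Our contributions are theoretical, and they concern the number of evaluations and not the amount of data.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents TSES and its guarantees. Section 5 gives the lower bounds and the classification, and Section 6 lists open problems. The longer proofs are in the appendices.

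## 2 RELATED WORK

Among score-based methods, Chickering (2002) proves that Greedy Equivalence Search (GES) is correct in the large-sample limit, although a single step can have exponentially many operators. Chickering and Meek (2015) prune these operators to obtain Selective GES (SGES), which we review in Section 3.1. Chickering (2020) gives a variant whose scores condition on few variables when nodes have few parents. Without perfectness, large-sample learning is NP-hard (Chickering, Heckerman and Meek, 2004).

Constraint-based bounds are also relevant, because two score evaluations simulate an independence test. The PC algorithm (Spirtes et al., 1993) is polynomial for bounded degree. With at most $d$ parents per node, Mokhtarian et al. (2021) use $O(n^2+nd^22^d)$ tests. Mokhtarian et al. (2022) use $O(n^2+nd^{\omega+1})$ tests, which is $O(n^{\omega+2})$ when $d$ is unrestricted. They also use $O(n^2+nd^3)$ tests for *diamond-free* DAGs, all of which have width zero in our sense. Shiragur et al. (2024) use $O(n^5)$ tests when the equivalence class contains a single DAG, and Franquesa Monés et al. (2026) extend that approach to the $n^{O(s)}$ bound. When $d$ is small, the bounds in terms of $d$ can be better than ours.

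TSES borrows several devices from these papers. Growing a chain of ancestral sets, and conditioning on such a set plus a few nodes, comes from Shiragur et al. (2024) and Franquesa Monés et al. (2026). Conditioning on a maximal clique minus a few nodes comes from SGES. Mokhtarian et al. (2022) use similar sets while eliminating nodes one at a time. Our contribution is the proof that, if both kinds of search miss a false edge, then their failures combine into a single wide diamond.

Lower bounds for independence tests are given by Mokhtarian et al. (2021), Zhang et al. (2024) and Franquesa Monés et al. (2026), who hide a missing edge inside a clique. Such arguments do not apply directly to scores, whose numerical values may reveal where the missing edge is. To prevent this we combine two known ideas. One is to represent independence structures by sums of matroid rank functions (see Mohammadi et al., 2018). The other is to hide one dependent set in a uniform matroid, which is standard in matroid oracle bounds (see Jensen and Korte, 1982).

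## 3 NOTATION AND BACKGROUND

Lower-case letters denote nodes, capitals denote sets, and calligraphic letters denote graphs. The generative DAG $\mathcal G$ has node set $V$, with $|V|=n\ge2$. We write $\mathrm{Pa}(v)$ for the parents of $v$ in $\mathcal G$, and we call $\mathrm{Pa}(v)\cup\{v\}$ the *family* of $v$. The set $\mathrm{An}(U)$ consists of $U$ and all its ancestors, and $U$ is *ancestral* if $\mathrm{An}(U)=U$. The subgraph induced by $U$ is $\mathcal G[U]$.

A *clique* is a set of pairwise adjacent nodes. The *moral graph* of a DAG joins two nodes whenever they lie in a common family. A node of an undirected graph is *simplicial* if its neighbors form a clique.

Two DAGs are *equivalent*, written $\mathcal G\approx\mathcal H$, if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1991). An edge is *reversible* if it points the other way in some equivalent DAG. The *CPDAG* of the class is obtained by making the reversible edges undirected. The DAG $\mathcal H$ is an *IMAP* of $\mathcal G$ if all its d-separations hold in $\mathcal G$.

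We assume that the data come from a distribution that is *perfect* with respect to $\mathcal G$, meaning that its independences are exactly the d-separations of $\mathcal G$. For distinct $x,y\in U$, we say that **$U$ separates $x$ and $y$** if they are d-separated by $U\setminus\{x,y\}$. Note that the pair belongs to $U$ under this convention.

A *score evaluation* returns one local score $\mathrm{Score}(y,P)$ of a node $y$ with candidate parents $P$. As in the analysis of GES, we assume that the score is *locally consistent* (Chickering, 2002). That is, with probability tending to one as the sample grows,
$$\mathrm{Score}(y,U\setminus\{x,y\})>\mathrm{Score}(y,U\setminus\{y\})$$
holds exactly when $U$ separates $x$ and $y$. We call this comparison a *test*. There are finitely many tests, so with probability tending to one all of them are correct. Statements about the limit of large data refer to this event.

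### 3.1 Selective Greedy Equivalence Search

Properties of DAGs are understood not to depend on the names of the nodes. Following Chickering and Meek (2015), a property is *EIH* if it is preserved by equivalence and by passing to induced subgraphs. Given an EIH property $\Pi$ of $\mathcal G$, SGES may skip a GES delete operator when $\Pi$ fails, after the deletion, on the two endpoints and their common descendants.

**Theorem 1 (Chickering and Meek, 2015).** *Given an EIH property of $\mathcal G$, SGES returns the class of $\mathcal G$ in the limit of large data. If the property bounds the v-width, the clique size or the number of parents by $k$, then $n^{k+O(1)}$ score evaluations suffice.*

For fixed v-width $k$, the count in that paper, which its authors did not try to optimize, comes to $O(n^{k+5})$.

## 4 TWO-SIDED EQUIVALENCE SEARCH

In this section, we define our complexity measure and our algorithm. We then prove the algorithm correct and count its score evaluations.

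**Definition 1 (Diamond).** A *diamond* in $\mathcal G$ consists of non-adjacent nodes $x,y$ and disjoint sets $A,K$ of other nodes such that

1. all other pairs in $\{x,y\}\cup A\cup K$ are adjacent, and
2. every node of $K$, and no node of $A$, is a common child of $x$ and $y$.

Its *width* is $\min(|A|,|K|)$. It is *reversible* if every edge between two nodes of $K$ is reversible in $\mathcal G$. The *diamond width* $\mathrm{dw}(\mathcal G)$ is the largest width of a diamond. The *reversible diamond width* $\mathrm{rw}(\mathcal G)$ is the largest width of a reversible diamond. Both are zero for a complete DAG.

TSES maintains an ordered partition of $V$ into *blocks*, such that every initial union of blocks is ancestral. The *prefix* $Z$ of a block $B$ is the union of the earlier blocks.

The *block graph* $\mathcal M$ is an undirected graph on $Z\cup B$. All pairs inside $Z$ are adjacent. A pair that *meets* $B$ (has at least one node in $B$) is adjacent unless $Z\cup B$ separates it. Because $Z\cup B$ is ancestral, $\mathcal M$ is the moral graph of $\mathcal G[Z\cup B]$ with $Z$ made into a clique.

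An edge of $\mathcal M$ is *false* if it meets $B$ and its ends are non-adjacent in $\mathcal G$. A *witness* is an edge $xy$ of $\mathcal M$ that meets $B$, together with a set $U\subseteq Z\cup B$ that separates $x$ and $y$. TSES searches for witnesses and uses each one to split a block. It caches all scores.

---

**Algorithm TSES($k$)**

Start with the single unfinished block $V$.

While there is an unfinished block $B$, with prefix $Z$:

- Compute $\mathcal M$ and call FIND-WITNESS.
- If no witness is found, mark $B$ finished.
- If a witness $(xy,U)$ is found, add $Z$ to $U$. Then, for as long as possible, add to $U$ a single node of $B$ that keeps $x$ and $y$ separated. Replace $B$ by the unfinished blocks $B\cap U$ and $B\setminus U$, in that order.

Return the DAG $\mathcal H$ in which the parents of $v$ are the neighbors that $v$ had when Step 1 below deleted it from the graph of its finished block.

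---

**Procedure FIND-WITNESS**

Only edges of $\mathcal M$ that meet $B$ are tested. Stop at the first witness.

1. Working on a copy of $\mathcal M$, repeatedly delete a simplicial node of $B$ until there is none. Let $U$ be the remaining set. If $U\ne Z$, test each edge inside $U$ with the set $U$.
2. For each maximal clique $Q$ of $\mathcal M$ that meets $B$, test each edge inside $Q$ with the set $Q$.
3. For each such $Q$ and each $K\subseteq Q\cap B$ with $|K|\le k$, test each edge inside $Q\setminus K$ with the set $Q\setminus K$.
4. For each edge $xy$ and each $A\subseteq B$ with $|A|\le k$, test $xy$ with the set $Z\cup A\cup\{x,y\}$.

---

Steps 3 and 4 are the two sides of the search. The first guesses what to leave out, and the second guesses what to put in. If Step 1 ends with $U\neq Z$ and no witness, the algorithm may stop with any output. The next theorem shows that this requires an incorrect test.

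### 4.1 LARGE-SAMPLE CORRECTNESS

The analysis rests on the following statement about graphs.

**Theorem 2.** *Suppose that $Z$ and $Z\cup B$ are ancestral and that all tests are correct.*

*(a) If Step 1 finds no witness, then it deletes all of $B$, and $\mathcal M$ is chordal.*

*(b) If Steps 1 and 2 find no witness, then every maximal clique of $\mathcal M$ that meets $B$ is a family of $\mathcal G$.*

*(c) If Steps 1–4 find no witness and $\mathrm{rw}(\mathcal G)\le k$, then $\mathcal M$ has no false edge.*

The proof is in Appendix B. For part (c), we locate an early false edge $xy$ together with a clique that separates its ends. We then grow this clique greedily, in topological order, into a maximal clique of $\mathcal M$. From the point at which the growing clique no longer provides any witness, each added node is a child of all the nodes before it. These last nodes form the second half of a diamond.

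**Theorem 3.** *If $\mathrm{rw}(\mathcal G)\le k$, then in the limit of large data TSES($k$) returns a DAG $\mathcal H\approx\mathcal G$.*

**Proof:** By Lemma 3 in Appendix B, every split produces two nonempty blocks and keeps the initial unions ancestral. It does not change the prefix of any other block. The algorithm therefore stops, and by Theorem 2(c) no finished block has a false edge.

The graph $\mathcal H$ is acyclic, since its edges follow the order of the blocks and, within a block, the reverse order of deletion. Given nodes $x$ and $y$, let $B$ be the later of their blocks, with prefix $Z$ and block graph $\mathcal M$. They are adjacent in $\mathcal H$ exactly when they are adjacent in $\mathcal M$, and hence exactly when they are adjacent in $\mathcal G$.

Now suppose that $x$ and $y$ are non-adjacent and have a common neighbor $c$. If $c\notin Z\cup B$, then $c$ is a common child in both DAGs, because $Z\cup B$ is ancestral in both.

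If $c\in Z\cup B$, then $c$ is a common child in neither. Were it one in $\mathcal G$, moralization would put $xy$ in $\mathcal M$. Were it one in $\mathcal H$, it would lie in $B$ and would have been deleted as a simplicial node with neighbors $x$ and $y$, which again puts $xy$ in $\mathcal M$. So the v-structures agree. ∎

### 4.2 COMPLEXITY MEASURES

Let $\mathrm{vw}$ be the v-width of $\mathcal G$ and $\omega$ the size of its largest clique. Let $s\ge1$ be the size of the largest undirected clique in its CPDAG.

**Proposition 1.** *For every DAG,*
$$\mathrm{rw}\le\mathrm{dw}\le\min\left(\mathrm{vw},\frac{\omega-1}{2}\right)\qquad\text{and}\qquad \mathrm{rw}\le s.$$
*The property $\mathrm{dw}\le k$ is EIH.*

**Proof:** In a diamond, $K$ is a clique of common children of a non-adjacent pair, and $A\cup K\cup\{x\}$ is a clique. In a reversible diamond, $K$ is an undirected clique of the CPDAG. Finally, being a diamond depends only on the skeleton and v-structures of the subgraph induced by the nodes involved. ∎

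Let $\mathcal D_{a,b}$ be the following DAG. Its nodes, in order, are $a$ nodes, then $x$ and $y$, then $b$ more nodes. It has every forward edge except $x\to y$. Its diamond width is $\min(a,b)$. In particular, $\mathcal D_{0,n-2}$ has $\mathrm{dw}=0$, whereas $\mathrm{vw}=s=n-2$ and $\omega=n-1$.

Supplying the property $\mathrm{dw}\le k$ to SGES does not give a polynomial bound, even for $k=0$. Suppose that $\mathcal G$ is complete, so that the backward phase starts from the complete CPDAG. After any delete, the two endpoints and their common descendants induce the class of some $\mathcal D_{0,b}$. Hence none of the exponentially many operators may be skipped.

### 4.3 COUNTING SCORE EVALUATIONS

**Theorem 4.** *In the limit of large data, TSES($k$) makes $O\big(n^3\sum_{i\le k}\binom ni\big)$ score evaluations, with an absolute implied constant. In particular, $O(n^{k+3})$ evaluations identify the class of any $\mathcal G$ with $\mathrm{rw}(\mathcal G)\le k$.*

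**Proof:** Let $N_k=\sum_{i\le k}\binom ni\le n^k+1$. At most $2n-1$ blocks ever appear. For each block, computing $\mathcal M$, running Step 1 and splitting take $O(n^2)$ tests, and Step 4 takes at most $n^2N_k$ tests.

We count Steps 2 and 3 over the whole run. Step 2 is reached only when $\mathcal M$ is chordal. By Lemma 5, a maximal clique that yields no witness in Step 2 is then a family of $\mathcal G$. So each block examines at most one clique that is not a family, at a cost of at most $n^2$ tests, and Step 3 examines only families.

The DAG $\mathcal G$ has only $n$ families. Each accounts for at most $n^2N_k$ distinct tests, however many blocks examine it. With caching, the total is $O(n^3N_k)$. ∎

The remaining computation takes $n^{k+O(1)}$ time. In particular, the maximal cliques are easy to list: each consists of its first deleted node and the neighbors of that node at the time of deletion.

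By Proposition 1, a bound of $\omega$ on the clique size gives $O(n^{\lfloor(\omega-1)/2\rfloor+3})$ evaluations.

Like SGES, TSES takes a bound as input, whereas the $n^{O(s)}$ algorithm of Franquesa Monés et al. (2026) does not. We improve on that result without a bound as well.

**Corollary 1.** *With no prior knowledge of $\mathcal G$, its class can be identified in the limit of large data using $O(n^{\mathrm{rw}(\mathcal G)+3}+n^32^s)$ score evaluations.*

**Proof:** Let $\mathcal H_k$ be the output of TSES($k$). By Lemma 7, it is an IMAP of $\mathcal G$ for every $k$.

Chickering (2002) shows that an IMAP of $\mathcal G$ is equivalent to $\mathcal G$ exactly when no GES delete operator improves its score in the limit. Each operator is scored by one test, and it is specified by an ordered adjacent pair and an undirected clique of the CPDAG. The undirected part of a CPDAG is chordal (Andersson et al., 1997), so the CPDAG of $\mathcal G$ has at most $n2^s$ undirected cliques and at most $n^32^s$ operators.

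Alternate evaluations between two processes. The first computes $\mathcal H_0,\mathcal H_1,\dots$ in turn. The second scores the delete operators of the latest class, restarting only when that class changes. Stop when a class is found to have no improving operator; this class is correct.

After $O(n^{\mathrm{rw}(\mathcal G)+3})$ evaluations the latest class is that of $\mathcal G$, and it never changes again. A further $O(n^32^s)$ evaluations complete the check. ∎

## 5 LOWER BOUNDS

In this section, we use the *oracle score* from the experiments of Chickering and Meek (2015). This is the minimum-description-length score with the exact expected log loss in place of the empirical one:
$$\mathrm{Score}(y,P)=-m\,\big[h(P\cup\{y\})-h(P)\big]-\frac{\log m}{2}\,\dim(y,P).$$
Here $h(U)$ is the entropy of the discrete variables in $U$, and the parameter count $\dim(y,P)$ depends only on the state spaces. The score is decomposable and score equivalent, and it is locally consistent once the nominal sample size $m$ is large.

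An algorithm knows the state spaces and otherwise sees the distribution only through score evaluations. It may be adaptive and randomized, and it must succeed with probability at least $2/3$ on each instance.

**Theorem 5.** *Fix $k\ge1$. In the worst case over perfect discrete distributions, and for every $m$, identifying the class of $\mathcal G$ from the oracle score requires*

*(a) $\Omega(n^{k+3})$ evaluations when it is known that $\mathrm{rw}(\mathcal G)\le k$;*

*(b) $\Omega(n^{k+2})$ evaluations when it is known that $\mathrm{vw}(\mathcal G)\le k$;*

*(c) $\Omega(2^n/\sqrt n)$ evaluations when it is known that $\mathcal G$ is isomorphic to some $\mathcal D_{a,b}$.*

The proof is in Appendix B. Part (a) shows that Theorem 4 is optimal, and part (c) gives the classification.

**Theorem 6.** *Let $\Pi$ be an EIH property. If $\Pi$ fails for $\mathcal D_{k+1,k+1}$ for some $k\ge0$, then $O(n^{k+3})$ score evaluations identify the class of any DAG with property $\Pi$. Otherwise $\Omega(2^n/\sqrt n)$ evaluations are required.*

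**Proof:** A diamond of width greater than $k$ contains an induced subgraph with the skeleton and v-structures of $\mathcal D_{k+1,k+1}$. In the first case, therefore, $\Pi$ implies $\mathrm{dw}\le k$, and Theorem 4 applies. In the second case, $\Pi$ holds for every $\mathcal D_{a,b}$ by heredity, and Theorem 5(c) applies. ∎

For algorithms that use only the outcomes of tests, as TSES does, the coefficient $1/2$ in our clique-size exponent is also optimal.

**Proposition 2.** *Fix $a\ge1$ and let $n$ be large and even. Identifying the class of a DAG with $\omega=2a+2$ from test outcomes requires $\Omega(n^{a})$ tests.*

**Proof:** Divide $V$ uniformly at random into layers $A,L_1,L_2,K$ of sizes $a,\ell,\ell,a$. Make $A$ and $K$ cliques, put no edge inside $L_1$ or inside $L_2$, and make each node a parent of all nodes in later layers. Then $\omega=2a+2$.

A set $T$ that d-separates a pair contains all its common parents and none of its common children. So either $A\subseteq T\subseteq A\cup L_1$ or $K\subseteq V\setminus T\subseteq K\cup L_2$. For a fixed $T$ of size $t\ge a$, the first event has probability
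$$\frac{\binom{\ell}{t-a}}{\binom nt}=\frac{\binom ta}{\binom na}\cdot\frac{\binom{\ell}{t-a}}{\binom{n-a}{t-a}}\le\frac{\binom ta 2^{a-t}}{\binom na}\le\frac{2^a}{\binom na}.$$
The second event obeys the same bound.

Fix the random choices of an algorithm that makes at most $q$ tests, and consider the run in which every answer is "dependent." The actual run differs from this one with probability at most $q2^{a+1}/\binom na$. The output of this fixed run is correct with probability at most $1/2$. Success probability $2/3$ therefore requires $q=\Omega(n^a)$. ∎

## 6 CONCLUSION

We have shown that the worst-case cost of learning DAGs of reversible diamond width at most $k$ is $\Theta(n^{k+3})$ score evaluations for every fixed $k\geq1$. We have also shown that an EIH property permits a polynomial number of evaluations exactly when it bounds the diamond width.

Some questions remain. For v-width and for diamond width, our bounds $\Omega(n^{k+2})$ and $O(n^{k+3})$ differ by a factor of $n$. The distributions behind Theorem 5 have large state spaces and are not strictly positive, so numerical scores may be more helpful in restricted parametric families. Finally, TSES can condition on almost all of the variables, as SGES does when started from the complete graph. It would be useful to combine our search with the small conditioning sets of Chickering (2020).

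# Appendices

Appendix A collects standard tools. Appendix B proves Theorems 2 and 5, along with the lemmas cited in Section 4.

## A Additional Background

### A.1 Separation and Links

Disjoint sets $X$ and $Y$ are d-separated by $T$ exactly when every path between them in the moral graph of $\mathcal G[\mathrm{An}(X\cup Y\cup T)]$ meets $T$ (Lauritzen et al., 1990).

For distinct $x,y\in U$, define a *$U$-link* to be a path from $x$ to $y$ in the moral graph of $\mathcal G[\mathrm{An}(U)]$ with no interior node in $U$. Then **$U$ separates $x$ and $y$ exactly when there is no $U$-link between them.**

We use two further facts.

- An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995).
- Both d-separation and probabilistic independence are semigraphoids, and a semigraphoid is determined by its statements about two single nodes given a set (Studený, 2005). It is enough to check these statements to establish perfectness.

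### A.2 Chordal Graphs

A graph is *chordal* if every cycle of length at least four has a chord. Any graph that can be emptied by deleting simplicial nodes is chordal. The next two lemmas are standard, and we prove them for completeness.

**Lemma 1.** *Let $U$ be the set that remains after successively deleting some simplicial nodes from a graph. If two nodes of $U$ are joined by a path with no interior node in $U$, then they are adjacent.*

**Proof:** Take a shortest such path. If it has interior nodes, consider the one deleted first. Its two neighbors on the path were still present at that time, so they are adjacent and the path can be shortened. ∎

**Lemma 2.** *In a chordal graph, let $D$ be a nonempty connected set and $F$ a clique disjoint from $D$. If every node of $F$ has a neighbor in $D$, then some node of $D$ is adjacent to all of $F$.*

**Proof:** Choose $d_0\in D$ with the most neighbors in $F$, and suppose that it is not adjacent to some $f\in F$. Let $d_0,\dots,d_t$ be a shortest path in $D$ to a neighbor of $f$.

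Let $g\in F$ be any neighbor of $d_0$, and let $i$ be the largest index with $d_i$ adjacent to $g$. If $i<t$, then $g,d_i,\dots,d_t,f$ is a chordless cycle of length at least four. So $d_t$ is adjacent to every such $g$ as well as to $f$, which contradicts the choice of $d_0$. ∎

## B Proofs

In Sections B.1–B.5, $Z$ and $Z\cup B$ are ancestral and $\mathcal M$ is the block graph. We fix a topological order of $\mathcal G[Z\cup B]$ in which $Z$ comes first. The words "first," "last" and "precedes" refer to this order, which the algorithm does not need to know. For every $U\subseteq Z\cup B$, the moral graph of $\mathcal G[\mathrm{An}(U)]$ is a subgraph of $\mathcal M$.

### B.1 Intermediate Result: "The Splitting Lemma"

**Lemma 3.** *If $(xy,U)$ is a witness, then so is $(xy,U\cup Z)$. If $(xy,U)$ is a witness with $Z\subseteq U$, and no single node of $B\setminus U$ can be added while keeping $x$ and $y$ separated, then $U$ is ancestral and $Z\subsetneq U\subsetneq Z\cup B$.*

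**Proof:** Suppose that there is a $(U\cup Z)$-link from $x$ to $y$. At most one of its nodes is in $Z$, so each of its edges has an end outside $Z$. The families of nodes in $Z$ lie inside $Z$. Hence each edge comes from the family of a node in $\mathrm{An}(U\cup Z)\setminus Z\subseteq\mathrm{An}(U)$. The path is therefore a $U$-link, a contradiction.

For the second claim, suppose that $w\in\mathrm{An}(U)\setminus U$. Then $w\in B$ and $\mathrm{An}(U\cup\{w\})=\mathrm{An}(U)$. Any $(U\cup\{w\})$-link from $x$ to $y$ would be a $U$-link, so $w$ can be added, contrary to assumption. Thus $U$ is ancestral. We have $U\ne Z$ because $xy$ meets $B$, and $U\ne Z\cup B$ because $xy$ is an edge of $\mathcal M$. ∎

### B.2 Intermediate Result: "The Family Lemma"

We first describe the links that end at the last node of a set.

**Lemma 4.** *Let $v$ be the last node of $U\subseteq Z\cup B$, and let $L$ be the set of nodes of $U\setminus\{v\}$ that have a $U$-link to $v$. Any two nodes of $L$ are joined by a $U$-link. Moreover, either $L=\mathrm{Pa}(v)$, or there is a set $D\subseteq\mathrm{An}(U)\setminus U$, connected in $\mathcal M$, in which every node of $L\cup\{v\}$ has an $\mathcal M$-neighbor.*

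**Proof:** We work in the moral graph of $\mathcal G[\mathrm{An}(U)]$. The node $v$ has no child in $\mathrm{An}(U)$. Its neighbors are therefore exactly its parents, and these are pairwise adjacent. If $\mathrm{Pa}(v)\subseteq U$, then $L=\mathrm{Pa}(v)$ and we are done.

Otherwise, delete $U$ from this graph. The parents of $v$ outside $U$ all lie in one component $D$ of what remains, and $v$ has a neighbor in $D$.

Consider a link from $v$ to some $u\in L$. If it has interior nodes, they all lie in $D$. If it has none, then $u$ is a parent of $v$ and is adjacent to the parents in $D$. In both cases $u$ has a neighbor in $D$. Any two nodes of $L$ are thus linked through $D$. ∎

**Lemma 5.** *Let $\mathcal M$ be chordal, and let $F$ be a clique of $\mathcal M$ that meets $B$. Suppose that*

*(i) $F$ separates no pair that meets $B$, and*

*(ii) no node of $\mathrm{An}(F)\setminus F$ is adjacent in $\mathcal M$ to all of $F$.*

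*Then $F$ is the family of its last node. Condition (ii) holds whenever $F$ is a maximal clique.*

**Proof:** The last node $v$ of $F$ is in $B$. Apply Lemma 4 with $U=F$. By (i), $L=F\setminus\{v\}$. If the second alternative of that lemma held, Lemma 2 would give a node that violates (ii). Hence $\mathrm{Pa}(v)=F\setminus\{v\}$. ∎

### B.3 Intermediate Result: "The First False Edge"

This lemma supplies the non-adjacent pair and the first half of a diamond.

**Lemma 6.** *Suppose that $\mathcal M$ is chordal and has a false edge. Let $y$ be the first node that is the later end of a false edge, and let $R$ be the set of nodes that precede $y$. Then $y\in B$, and there exist $x\in R$ and $S\subseteq\mathrm{Pa}(y)$ such that*

*(a) $xy$ is false, and $S\cup\{x,y\}$ is a clique of $\mathcal M$;*

*(b) every $U$ with $S\cup\{x,y\}\subseteq U\subseteq R\cup\{y\}$ separates $x$ and $y$;*

*(c) $(S\cap B)\cup\{x\}$ is a clique of $\mathcal G$.*

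**Proof:** A false edge meets $B$, so its later end is in $B$. Let $x_0y$ be false, with $x_0\in R$. Let $D$ be the component of $\mathcal M[R\setminus\mathrm{Pa}(y)]$ that contains $x_0$. Let $S$ be the set of parents of $y$ that have an $\mathcal M$-neighbor in $D$.

The set $S\cup\{y\}$ lies in one family, so it is a clique of $\mathcal M$. Each of its nodes has a neighbor in $D$. By Lemma 2, some $x\in D$ is adjacent to all of it. Since $x$ precedes $y$ and is not a parent of $y$, the edge $xy$ is false. This proves (a).

For (b), note that $R\cup\{y\}$ is ancestral. A $U$-link from $x$ to $y$ stays inside this set and enters $y$ from a parent. It must therefore leave $D$ before it reaches $y$. The first node after it leaves $D$ is in $R$ and has a neighbor in $D$, so that node is a parent of $y$ and belongs to $S$. The link then has an interior node in $U$, a contradiction.

For (c), every pair in $(S\cap B)\cup\{x\}$ is an edge of $\mathcal M$ that meets $B$ and lies inside $R$. By the choice of $y$, no such edge is false. ∎

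### B.4 Main Result: Proof of Theorem 2

**Part (a).** Suppose that Step 1 ends with $U\ne Z$. The last node $v$ of $U$ is in $B$, so it is not simplicial in $\mathcal M[U]$. Let $L$ be as in Lemma 4. Its nodes are pairwise $U$-linked, so $L$ is a clique of $\mathcal M$ by Lemma 1. Hence $v$ has an $\mathcal M$-neighbor $u\in U\setminus L$. The set $U$ separates $u$ and $v$, so Step 1 finds a witness.

If Step 1 finds no witness, it therefore deletes all of $B$. What remains is the clique $Z$, so $\mathcal M$ is chordal.

**Part (b).** This follows from part (a) and Lemma 5.

**Part (c).** Suppose that no witness is found and that $\mathcal M$ has a false edge. We construct a reversible diamond of width greater than $k$. By part (a), $\mathcal M$ is chordal. Take $x,y,R,S$ from Lemma 6, and put $A=S\cap B$.

*The set $A$ is large.* By Lemma 6(b), the set $Z\cup A\cup\{x,y\}$ separates $x$ and $y$. Since Step 4 found no witness, $|A|>k$.

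*Constructing $K$.* Put $F_0=S\cup\{x,y\}$. While $F_{i-1}$ is not a maximal clique of $\mathcal M$, let $u_i$ be the first node outside it that is adjacent in $\mathcal M$ to all of it, and put $F_i=F_{i-1}\cup\{u_i\}$. The process ends with a maximal clique $F_r$, which meets $B$ because it contains $y$. A node that is eligible at one step was eligible at all earlier steps, so $u_1,\dots,u_r$ are in increasing order.

Let $j$ be the largest index such that $F_j$ separates some pair that meets $B$. It exists because $F_0$ separates $x$ and $y$. Put
$$K=\{u_{j+1},\dots,u_r\}.$$

If $u_i$ precedes $y$, then $F_i\subseteq R\cup\{y\}$, and Lemma 6(b) gives $i\le j$. So for every $i>j$, the node $u_i$ follows $y$, belongs to $B$, and is the last node of $F_i$.

*The set $K$ is large.* We have $K\subseteq F_r\cap B$, and $F_r\setminus K=F_j$ separates the ends of an edge that meets $B$. Since Step 3 found no witness, $|K|>k$.

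*The two sets form a diamond.* Fix $i>j$. The clique $F_i$ satisfies condition (i) of Lemma 5 by the choice of $j$. It also satisfies (ii). Indeed, a node of $\mathrm{An}(F_i)\setminus F_i$ precedes $u_i$, so if it were adjacent to all of $F_i$, then $u_i$ would not have been the first eligible node. Therefore
$$\mathrm{Pa}(u_i)=F_{i-1}\qquad\text{for all } i>j.\tag{1}$$
Thus $K$ is a clique of $\mathcal G$, and each of its nodes is a child of every node of $A\cup\{x,y\}$. By Lemma 6, $A\cup\{x\}$ is a clique of $\mathcal G$, every node of $A$ is a parent of $y$, and $x$ and $y$ are non-adjacent. So $(x,y,A,K)$ is a diamond.

*The diamond is reversible.* By (1), all nodes of the clique $K$ have the same parents outside $K$, namely $F_j$. In any DAG with this property, two consecutive nodes of $K$ are joined by a covered edge, and reversing that edge preserves the property. Swaps of consecutive nodes generate every ordering of $K$. Hence every edge inside $K$ is reversible.

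We conclude that $\mathrm{rw}(\mathcal G)>k$, contrary to assumption. ∎

### B.5 Intermediate Result: "The Output Is an IMAP"

**Lemma 7.** *If all tests are correct, then for every $k$ the output $\mathcal H$ of TSES($k$) is an IMAP of $\mathcal G$.*

**Proof:** Lemma 3 and Theorem 2(a) hold for every $k$, so the output is well defined. Order the nodes by block and, within a block, in reverse order of deletion.

Let $v$ be a node of a finished block, and let $U$ be the set present just before $v$ was deleted. Then $U$ consists of $v$ and its predecessors in this order. By Lemma 1, any path in $\mathcal M$ from $v$ first meets $U\setminus\{v\}$ at an $\mathcal H$-parent of $v$. These parents therefore d-separate $v$ from its other predecessors in $\mathcal G$.

The generative distribution thus factors according to $\mathcal H$. By perfectness, every d-separation of $\mathcal H$ holds in $\mathcal G$. ∎

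### B.6 Intermediate Result: "The Hidden-Set Lemma"

We now build many inequivalent models whose entropies almost coincide. Partition $V$ into nonempty sets $X,Y,W,P$. Put $C=X\cup Y\cup W$, and let $1\le k\le|W|$.

An *index* is a tuple $\tau=(x,y,p,K)$ with $x\in X$, $y\in Y$, $p\in P$, $K\subseteq W$ and $|K|=k$. The number of indices is
$$N=|X|\,|Y|\,|P|\binom{|W|}{k}.$$
Define
$$S_\tau=\big(C\setminus(\{x,y\}\cup K)\big)\cup\{p\}.$$
These sets are distinct, and all have size $r=|C|-k-1\ge1$.

To define the DAG $\mathcal G_\tau$, order $C\cup\{p\}$ as $S_\tau,x,y,K$ and include every forward edge except $x\to y$. Then give each node of $P\setminus\{p\}$ the parent set $C$.

The d-separations $(a,b\mid T)$ between two single nodes of $\mathcal G_\tau$ are exactly the following:

- **Type I:** $a,b\in P$ and $T\supseteq C$.
- **Type II:** $\{a,b\}=\{x,y\}$ and $T=S_\tau$.

To check this, note that no other pairs are non-adjacent. For two nodes of $P$, every node of $C$ is a non-collider on a path of length two between them, and all their moral neighbors are in $C$. For $x$ and $y$, the set $S_\tau$ is the parent set of each, and all remaining nodes are common children.

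**Lemma 8.** *There are a set function $h_0$ and distributions $\mu_\tau$ on a common finite state space such that $\mu_\tau$ is perfect with respect to $\mathcal G_\tau$, and the entropy function of $\mu_\tau$ equals $h_0$ on every set other than $S_\tau$.*

**Proof:** Fix a prime $q>2^n$, and measure entropy in base $q$. Each $\mu_\tau$ will be a product of independent components, with each node holding the tuple of its values in the components. Entropies and conditional mutual informations add over components. In particular, an independence holds in the product exactly when it holds in every component.

Call a triple $(a,b\mid T)$ *exceptional* if it has Type I, or has Type II for some index.

*Removing all other independences.* For each non-exceptional triple we give a component in which that triple is dependent and every exceptional triple is independent.

In a *copy component* on $J$, the nodes of $J$ hold the same uniform element of $\mathbb F_q$. Here $(a,b\mid T)$ is dependent exactly when $a,b\in J$ and $T\cap J=\emptyset$. In a *sum component* on $J$, the nodes of $J$ hold uniform elements subject to having sum zero. Here the triple is dependent exactly when $a,b\in J$ and $J\setminus\{a,b\}\subseteq T$. In both, nodes outside $J$ are constant.

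Given a non-exceptional $(a,b\mid T)$, use the first case that applies.

1. If the pair neither lies in $P$ nor has one node in each of $X$ and $Y$, use a copy on $\{a,b\}$. No exceptional triple involves this pair.
2. If $a,b\in P$, choose $c\in C\setminus T$ and use a copy on $\{a,b,c\}$. Type I triples condition on $c$, and the set contains no Type II pair.

In the remaining cases we may assume $a\in X$ and $b\in Y$.

3. If some $z\in(X\cup Y)\setminus\{a,b\}$ is outside $T$, use a copy on $\{a,b,z\}$. A Type II triple on two of these nodes conditions on the third.
4. If $|W\setminus T|>k$, use a copy on $\{a,b\}\cup(W\setminus T)$. Every $S_\tau$ meets $W\setminus T$.
5. If $|W\setminus T|<k$, use a sum on $\{a,b\}\cup(W\cap T)$. No $S_\tau$ contains $W\cap T$.
6. If $T\cap P=\emptyset$, use a copy on $\{a,b\}\cup P$. Every $S_\tau$ meets $P$, and Type I triples condition on $a$.
7. Otherwise $|W\setminus T|=k\geq1$, and because the triple is not of Type II, $T$ contains two nodes $p,p'\in P$. Use a sum on $\{a,b,p,p'\}$, and let one node $w\in W\setminus T$ hold all four values. Conditioning on $w$ makes this component constant, which handles Type I. A Type II triple has a constant endpoint, or conditions on $w$, or conditions on neither $w$ nor both of $p,p'$. It is independent in each case.

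In cases 3–5 the nodes of $P$ are constant, so Type I triples are independent there too. In every case the given triple is dependent. In the product of all these components, therefore, exactly the exceptional triples are independent. Let $h_1$ be the entropy function of this product.

*Selecting one Type II independence.* Given vectors $e_v\in\mathbb F_q^r$ for $v\in V$, let node $v$ hold $\langle e_v,\xi\rangle$, where $\xi$ is uniform in $\mathbb F_q^r$. The entropy of a set of nodes is the rank of its vectors. We use two kinds of such component.

- A *generic* component has rank function $g(U)=\min(|U|,r)$.
- A component *pinched at $S$*, where $|S|=r$, has rank $r-1$ on $S$ and rank $g(U)$ on every other set $U$.

For the first kind, start with a basis. For the second, assign $r-1$ independent vectors and their sum to $S$. In both cases, choose the remaining vectors one at a time, outside the spans of all $(r-1)$-subsets of the earlier vectors. There are fewer than $q$ such hyperplanes, so this is possible.

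Every exceptional triple has $|T|\ge r$. If $T$ has rank $r$ in a component, then it determines $\xi$ and the triple is independent there. The only other possibility is that the component is pinched at $T$. In that case the conditional mutual information is $r+r-(r-1)-r=1$.

Let $\mu_\tau$ be the product of the components from the first part, one component pinched at $S_\sigma$ for each index $\sigma\ne\tau$, and one generic component. The state space does not depend on $\tau$. The independent triples are those of Type I and the Type II triple of $\tau$, so $\mu_\tau$ is perfect with respect to $\mathcal G_\tau$.

The entropy of a set $U$ under $\mu_\tau$ is $h_0(U)+\mathbf 1[U=S_\tau]$, where
$$h_0(U)=h_1(U)+Ng(U)-\sum_\sigma\mathbf 1[U=S_\sigma].$$
This proves the lemma. ∎

### B.7 Main Result: Proof of Theorem 5

Consider an algorithm that makes at most $t$ evaluations. Fix its random choices, and run it for at most $t$ evaluations with scores computed from $h_0$. These scores involve $h_0$ on at most $2t$ sets.

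If $S_\tau$ is not among these sets, then by Lemma 8 the run on $\mu_\tau$ is identical. The DAGs $\mathcal G_\tau$ are pairwise inequivalent, so the output is correct for at most one such $\tau$. The success probability for a uniformly random $\tau$ is therefore at most $(2t+1)/N$, which forces $t=\Omega(N)$. It remains to choose the partition.

**Part (a).** Give each of $X,Y,W,P$ about $n/4$ nodes, so that $N=\Omega(n^{k+3})$. We check that $\mathrm{rw}(\mathcal G_\tau)\le k$.

The only non-adjacent pair with common children is $x,y$, and these children are $K\cup(P\setminus\{p\})$. Let $w\in K$ and $p'\in P\setminus\{p\}$, and consider any equivalent DAG. It contains the v-structure $x\to w\leftarrow y$. It contains $p\to w$, because otherwise acyclicity would force the new v-structure $x\to p\leftarrow y$. It then contains $w\to p'$, because $p\to w\leftarrow p'$ would be a new v-structure.

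So no edge between $K$ and $P\setminus\{p\}$ is reversible, and $P$ contains no edges. A clique of common children with only reversible edges is thus a subset of $K$ or a single node, and it has at most $k$ nodes.

**Part (b).** Take $|P|=1$, and give each of $X,Y,W$ about $n/3$ nodes. Then $N=\Omega(n^{k+2})$, and $\mathcal G_\tau$ is isomorphic to $\mathcal D_{n-k-2,k}$, which has v-width $k$.

**Part (c).** Take $|X|=|Y|=|P|=1$, and apply the construction with $k=\lfloor(n-3)/2\rfloor$. Again $\mathcal G_\tau$ is isomorphic to $\mathcal D_{n-k-2,k}$, and now $N=\binom{n-3}{k}=\Omega(2^n/\sqrt n)$. ∎
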